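# Lifting Markov Chains Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting a Markov chain is commonly said to reduce its mixing time to no less than the square root. The theorem behind this rule, due to Chen, Lovász and Pak, contains a factor $\log(1/\pi_0)$, where $\pi_0$ is the least stationary probability. They asked whether this factor is needed. We show that it is, and that it can change the exponent. There are $n$-node graphs of maximum degree 3 on which the simple random walk has mixing time $\Theta(\log^3 n)$, while one of its liftings, the non-backtracking walk, mixes in $\Theta(\log n)$ steps. On graphs of bounded degree, no lifting beats this cube root.

The slow walk in these examples starts from an exceptional state. We show that if a chain with $n$ states has a lifting with bounded mixing time, then its lazy version mixes from a typical state in $(\log n)^{o(1)}$ steps. For random walks on groups this holds from every state. If the walk is also symmetric and invariant under conjugation, the bound improves to a power of $\log\log n$.

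## 1 Introduction

A *lifting* of a Markov chain splits each state into several copies, keeping the total stationary flow between any two states unchanged. The copies can store a direction of motion, and Diaconis, Holmes and Neal [6] showed how this can replace diffusion by ballistic motion. Chen, Lovász and Pak [4] developed the general theory. They proved that the mixing times $\mathcal H$ of a chain and $\widehat{\mathcal H}$ of any lifting satisfy

$$\mathcal H\le 3000\,\widehat{\mathcal H}^{\,2}\log\frac1{\pi_0}. \tag{1}$$

A random walk on the symmetric group showed that some factor of order $\log\log(1/\pi_0)$ is necessary. They left open whether the full logarithm is.

The difference matters, because in sampling problems $\log(1/\pi_0)$ is typically as large as the input. Our first example shows how a lifting can gain almost this factor.

**Example 1.1** Take the nodes $1,\dots,K$ and one more node $o$, where $K$ is large. Give the edge $\{i,i+1\}$ weight $K^i$ for $i<K$, the edge $\{i+1,o\}$ weight $K^i$ for $1\le i\le K-2$, and the edge $\{K,o\}$ weight $K^K$.

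The random walk from 1 jumps to $o$ with probability at most $1/K$ per step, until it reaches $K$. So with probability at least $1/2$ it spends its first $K/2$ steps in $\{1,\dots,K-1\}$, a set of stationary probability $O(1/K)$. Thus $\mathcal H=\Omega(K)$, while $\log(1/\pi_0)\sim K\log K$.

The edge from $i+1$ to $o$ is unlikely to be taken from $i+1$, but it is wide enough to carry the whole mass of $i$. Send each $i<K$ to $o$ through $i+1$, send $K$ directly, and reach the destination by reversing such a path. This gives a multicommodity flow with congestion at most 2 and paths of length at most 4. By (2) below, some lifting has bounded mixing time.

This example has very unequal weights, and its lifting is designed for it. Neither feature is necessary.

**Example 1.2** The *non-backtracking walk* on a graph leaves each node along a uniformly chosen edge other than the one it came in on. It is a standard lifting of the simple random walk (see [16]).

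Consider a binary tree of depth $\Theta(r)$ in which some edges are replaced by paths. The non-backtracking walk descends along a uniformly random branch, whatever the lengths of the paths are. The simple walk chooses its branch according to electrical resistance.

We will choose the lengths so that along a uniformly random branch they decay geometrically, from any starting point, and add up to $O(r)$ on average. Along the branch chosen by the simple walk, they keep returning to $r$. That walk must diffuse across $\Omega(r)$ paths of length $r$, which takes $\Omega(r^3)$ steps.

In section 3.1 we turn the second example into graphs of maximum degree 3 with $\mathcal H=\Theta(\log^3n)$ and $\widehat{\mathcal H}=\Theta(\log n)$. So (1) is sharp up to a constant factor, and on graphs of bounded degree the limit of lifting is the cube root.

Both examples trap a walk that starts from one special state. In section 3.2 we show that, when $\widehat{\mathcal H}$ is bounded, such traps cannot be everywhere: the lazy walk from a typical state mixes in $(\log n)^{o(1)}$ steps. This holds for every finite irreducible chain, reversible or not.

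On a group all states are typical. In section 4 we deduce that, for generating sets of bounded diameter, the factor $\log|G|$ in the diameter bound of [4, Theorem 4.4] can be replaced by $(\log|G|)^{o(1)}$. The same bound holds for vertex- and edge-transitive graphs of bounded diameter, and for products of boundedly many subgroups. For symmetric conjugation-invariant walks with bounded $\widehat{\mathcal H}$ we obtain a power of $\log\log|G|$. The example in [4] is of this kind, so only the exponent can be improved.

Ramanan and Smith [17] refined the logarithmic factor in (1) for large and continuous state spaces. Apers, Ticozzi and Sarlette [1] examined which constraints on a lifting the underlying conductance bound needs. For relaxation times of lifted diffusions, Eberle and Lörler [8] showed that the square root is the limit, with no logarithm.

The examples closest to ours are those of Hermon and Peres [11]. They found graphs of bounded degree on which identifying pairs of nodes raises the mixing time from $\log n$ to $\log^2n$, and others on which the lazy non-backtracking walk is slower than the simple walk by a factor of $\log n$. We take from this line of work [3, 7, 11, 13] the idea of a stretched tree whose exit distribution depends on the walk, attached to an expander. The new ingredient is a hierarchy of path lengths along which the two walks drift in opposite directions. Hermon and Kozma [10] showed that mixing times cannot be compared through paths with only a constant loss, even on groups or from typical states.

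## 2 Preliminaries

### 2.1 Mixing times

Let $M$ be a finite irreducible chain with state set $V$, transition matrix $P$, stationary distribution $\pi$ and ergodic flow $Q_{uv}=\pi_uP(u,v)$. We assume $|V|\ge2$. The *reverse chain* $\overleftarrow P$ has the transposed ergodic flow, and the *lazy version* of $M$ has matrix $(I+P)/2$. Logarithms are natural unless a base is shown, $C$ denotes an absolute constant, and

$$L=\max\{3,\log|V|\}.$$

As in [4], the *mixing time* $\mathcal H$ is the least number such that, from every starting state, some randomized stopping rule of mean length at most $\mathcal H$ stops with distribution exactly $\pi$. A rule for the lazy version can be simulated in $M$, so passing to the lazy version does not decrease $\mathcal H$.

We also use total variation distance. Let $T$ be the least $t$ such that $\|P^t(x,\cdot)-\pi\|\le1/8$ for all $x$. The mixing time *from a typical state*, $\overline T$, is the least $t$ such that

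$$\sum_x\pi_x\|P^t(x,\cdot)-\pi\|\le\frac18 .$$

**Lemma 2.1** *If a chain and its reverse both have $T\le t$, then $P^{2t}(x,y)\ge\pi_y/2$ for all $x,y$, and $\mathcal H\le4t$.*

**Proof.** By Cauchy–Schwarz,

$$\frac{P^{2t}(x,y)}{\pi_y}=\sum_z\frac{P^t(x,z)\overleftarrow P^t(y,z)}{\pi_z}\ge\Big(\sum_z\min\{P^t(x,z),\overleftarrow P^t(y,z)\}\Big)^2\ge\frac9{16}.$$

Walk $2t$ steps from $x$ to some $y$, stop with probability $\pi_y/(2P^{2t}(x,y))$, and otherwise repeat from $y$. Each round stops with probability $1/2$, and the stopping state has distribution $\pi$. □

### 2.2 Liftings and routes

A chain $\widehat M$ is a *lifting* of $M$ if some map from its states onto $V$ carries its ergodic flow to $Q$. For example, the states of the non-backtracking walk on a graph of minimum degree at least 2 are the directed edges, and the uniform distribution is stationary. Mapping each edge to its head makes this walk a lifting of the simple random walk.

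The *flow parameter* $\mathcal C$ is the least $K$ for which one can choose a random path from $s$ to $t$, for each pair $s,t$, with two properties:

- If $s,t$ are drawn independently from $\pi$, each transition $uv$ is used at most $KQ_{uv}$ times in expectation.
- If either endpoint is fixed and the other is drawn from $\pi$, the expected length is at most $K$.

The main theorem of [4] states that

$$\tfrac12\,\mathcal C\le\inf\widehat{\mathcal H}\le144\,\mathcal C, \tag{2}$$

with the infimum over all liftings.

We use flows in the following form. For positive integers $k$ and $c$, a *$(k,c)$-route* is a random sequence $y_0,\dots,y_k$ such that $y_0$ and $y_k$ are independent with distribution $\pi$, and

$$\mathsf P(y_i=u,\ y_{i+1}=v)\le c\,Q_{uv}\qquad\text{for all } i,u,v .$$

**Lemma 2.2** *If $M$ has a lifting with $\widehat{\mathcal H}\le k/8$, then the lazy version of $M$ has a $(k,2k)$-route.*

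**Proof.** By (2), $4\mathcal C\le k$. Given $s$ and $t$, draw $w$ from $\pi$ and join the random paths from $s$ to $w$ and from $w$ to $t$. The expected total length is at most $2\mathcal C$. Condition on the length being at most $k$, an event of probability at least $1/2$.

For independent $s,t$ from $\pi$, the resulting path uses $uv$ at most $4\mathcal CQ_{uv}$ times in expectation. Extend it to length $k$ by staying at $t$. Each step then equals $uv$ with probability at most $kQ_{uv}+\pi_u\mathbf 1_{u=v}$, which is at most $2k$ times the ergodic flow of the lazy chain. □

### 2.3 Entropy

We write $H$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. Let $x_0,x_1,\dots$ be the stationary chain. Then $I(x_0;x_t)$ is non-increasing in $t$ and at most $L$. By the inequalities of Pinsker and Jensen,

$$I(x_0;x_t)\le\tfrac1{32}\quad\Longrightarrow\quad\overline T\le t. \tag{3}$$

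## 3 How much lifting can gain

### 3.1 The worst starting state

Consider the simple random walk on a connected $n$-node graph of bounded degree. A stationary random node is at expected distance $\Omega(\log n)$ from any given node, and a lifted walk projects to a walk along edges. So every lifting has $\widehat{\mathcal H}=\Omega(\log n)$. Since $\log(1/\pi_0)=O(\log n)$, inequality (1) gives

$$\mathcal H=O(\widehat{\mathcal H}^{\,3}), \tag{4}$$

with a constant depending on the degree bound. Both (1) and (4) are attained.

**Theorem 3.1** *There are arbitrarily large connected $n$-node graphs, with all degrees 2 or 3, such that:*

*(a) the simple random walk has $\mathcal H=\Theta(\log^3n)$, and its lazy version has $T=\Omega(\log^3n)$;*

*(b) the non-backtracking walk has $\widehat{\mathcal H}=\Theta(\log n)$ and $\widehat T=\Theta(\log n)$.*

We need two published facts.

- For every large even $d$ there is a connected non-bipartite 3-regular Ramanujan graph with $N=2^{3d}-2^d$ nodes and girth at least $d$ (Morgenstern [15]).
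- On such graphs, the non-backtracking walk from any directed edge is within $o(1)$ of uniform, in total variation, after $2\log_2N$ steps (Lubetzky and Peres [12]).

**Proof.** Let $b$ be large and $r=4^b$.

*The tree.* A *hub* is the following rooted tree with dangling edges, called *exits*. The root has one *fast* exit and one child. This child has one fast exit and one child. The latter is the root of a complete binary tree with 256 bottom nodes, each of which has two *slow* exits. So a hub has 513 nodes, depth 10, two fast exits and 512 slow ones. Every node has two edges leading down.

Each hub has a *type* and a *generation*. Start with a hub of type 0 and generation 0. Below each exit of a hub of type $a$, place a hub of the next generation. Its type is

$$a'=a+1\ \text{ below a fast exit},\qquad a'=\max(a-1,0)\ \text{ below a slow exit}.$$

Extend the exit to a path of $r/2^{a'}$ edges ending at the root of the new hub. If the new hub would have type $b$ or generation $r$, replace it by a single node, called a *terminal*, and do not continue below it.

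All these paths have length at least $\sqrt r$. The tree has at most $(513+r)514^{r+1}\le2^{10r}$ nodes.

*The graph.* Let the *core* be Morgenstern's graph with $d=30r$. Mark one core edge for each terminal, so that the marked edges are at pairwise distance greater than $12r$. A greedy choice works, since each marked edge excludes $O(2^{12r})$ others. Subdivide each marked edge and identify its midpoint with its terminal. In the resulting graph all degrees are 2 or 3, $\log n=\Theta(r)$, and the tree has stationary probability $o(1)$.

*The simple walk is slow.* We first claim that, from any node of a hub, the next hub or terminal visited lies below a slow exit with probability at least $31/32$.

Let $u(x)$ be this probability from $x$. The function $u$ is harmonic on the hub and its incident paths. Its boundary value $u_p$ at the far end of a path $p$ is 1 if $p$ extends a slow exit, and 0 otherwise. It is linear along each path, with slope at most $r^{-1/2}$. Its increment across an edge of the hub is, up to sign, the sum of the outward slopes on one side of that edge. So $u$ varies by $O(r^{-1/2})$ over the hub.

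All the outward slopes add up to zero. Writing $\ell_p$ for the length of $p$, we conclude that on the hub

$$u=\frac{\sum_pu_p/\ell_p}{\sum_p1/\ell_p}+O(r^{-1/2}).$$

For a hub of type $a$, put $\ell=r/2^a$. The path above it, if present, has length $\ell$. The two fast paths have length $\ell/2$, and the 512 slow ones have length at most $2\ell$. So the fraction is at least $256/261$, which proves the claim.

Start the walk at the top of the tree. Let $B_0,B_1,\dots$ be the successive hubs it visits, ending with the first terminal, and let $a_j$ be the type of $B_j$. After the sequence has ended, put $a_j=0$. Neighboring hubs differ in type by at most one, so

$$\mathsf E\big[8^{a_{j+1}}\mid\text{the walk up to }B_j\big]\le\max(8^{a_j-1},1)+\tfrac1{32}8^{a_j+1}\le\tfrac38\,8^{a_j}+1 .$$

By induction $\mathsf E\,8^{a_j}\le8/5$. Hence

$$\mathsf P(a_j\ge1)<\tfrac1{10},\qquad\mathsf P(a_j=b)\le2r^{-3/2}.$$

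Reaching generation $r$ takes at least $r$ moves between hubs. So with probability $1-o(1)$, none of $B_0,\dots,B_{r-1}$ is a terminal.

The paths incident with a hub of type 0 have length at least $r/2$. Until the walk reaches the far end of one of them, its squared distance from the hub grows by at most 1 per step in expectation. So it reaches a far end within $r^2/40$ steps with probability at most $1/10$.

Call $j<r$ *long* if $B_j$ is a hub of type 0 and the move from $B_j$ to $B_{j+1}$ takes more than $r^2/40$ steps. Each $j$ fails to be long with probability at most $1/5+o(1)\le1/4$. By Markov's inequality, with probability at least $1/2$ at least half of the indices are long. In that case the walk stays in the tree for $r^3/80$ steps.

The tree has stationary probability $o(1)$, and laziness only delays the exit. Therefore $\mathcal H=\Omega(r^3)$, and $T=\Omega(r^3)$ for the lazy walk.

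*The non-backtracking walk leaves the tree quickly.* If this walk is moving up the tree, it turns downward with probability at least $1/2$ in each hub that it enters. So it turns within $O(r)$ expected steps. After that it descends until it reaches a terminal.

When it enters a hub at the root, it takes a fast exit with probability $3/4$. Thus the types it meets form a random walk that increases with probability $3/4$ at each move. From any type, the probability of never returning to that type is at least $\frac34\cdot\frac23=\frac12$. So each type is met at most twice in expectation, and the expected length of the descent is at most

$$O(r)+2\sum_{a=0}^b(r2^{-a}+10)=O(r).$$

*It then mixes in the core.* Put $s=180r$, and let $\varepsilon(e)$ be the distance from stationarity after $s$ steps from the directed edge $e$. Identify each marked directed edge with its second half, which leads from a terminal into the core.

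Compare our walk with the non-backtracking walk on the unmodified core. Let $h(e)$ be the probability that the latter, started at $e$, uses a marked edge in steps $1,\dots,s$. The walks agree until this happens, so the result of [12] gives $\varepsilon(e)\le h(e)+o(1)$ for every directed core edge $e$.

By the girth bound, the transition probabilities of the core walk over $12r$ steps are at most $2^{-12r}$. The same then holds over any larger number of steps. So from any start, the core walk uses a marked edge at some time in $[12r,12r+s]$ with probability $O(r2^{10r}2^{-12r})=o(1)$. From a marked edge it cannot use one in steps $1,\dots,12r$, by the girth and the spacing. Hence $\varepsilon(e)=o(1)$ for marked $e$.

Now let $e_0,e_1,\dots$ be the walk on the whole graph, from any start. If $e_0,\dots,e_{12r}$ are all unmarked core edges, put $\tau=12r$. Otherwise let $\tau$ be the first time the walk goes from a terminal into the core. The estimates above give $\mathsf E\tau=O(r)$ and $\mathsf E\,\varepsilon(e_\tau)=o(1)$.

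Distance from stationarity does not increase with time. By the strong Markov property, the distance at time $t$ is therefore at most

$$\mathsf P(\tau>t-s)+\mathsf E\,\varepsilon(e_\tau).$$

Thus $\widehat T=O(r)$. Reversing all edges identifies the walk with its reverse chain, so Lemma 2.1 shows that it is irreducible and that $\widehat{\mathcal H}\le4\widehat T$. The remaining bounds follow from $\widehat{\mathcal H}=\Omega(\log n)$ and (4). □

### 3.2 A typical starting state

In Example 1.1 the lifted mixing time is bounded, and the mixing time from the worst state is almost $\log(1/\pi_0)$. Since $\log|V|\le\log(1/\pi_0)$, the next theorem rules out such behavior from a typical state.

**Theorem 3.2** *If a chain has a $(k,c)$-route, then for every integer $q\ge2$,*

$$\overline T\le Ck\,(2kc)^{2q^{k-1}}L^{1/(q-1)}(\log L)^2. \tag{5}$$

*In particular, for every integer $k\ge2$ there is a constant $C_k$ such that every chain with a $(k,2k)$-route satisfies*

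$$\overline T\le\exp\big(C_k(\log L)^{1-1/k}\big). \tag{6}$$

*This applies to the lazy version of any chain that has a lifting with $\widehat{\mathcal H}\le k/8$.*

Informally, suppose that some noisy observation of the state is forgotten very slowly. We show that many independent copies of it must then carry nearly additive information. Otherwise a few copies could predict all the others, and the information could be passed along the route, whose ends are independent. The copies together form a new observation that is still forgotten slowly. Repeating this, we collect more information than the state contains.

The use of many samples to predict a further one is borrowed from the pinning lemma of Montanari [14] and the sampling argument of Croot and Sisask [5].

An *observation* $Z$ assigns to each state a distribution on some finite set. Draw $Z$ at the state $x_0$ of the stationary chain, and put

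$$I_t(Z)=I(Z;x_t).$$

This is non-increasing in $t$ and at most $L$. We use two operations.

- The observation $Z_i$ assigns to $x$ the distribution of $Z$ given $x_i=x$. Thus $I_t(Z_i)=I_{t+i}(Z)$.
- The observation $Z^m$ consists of $m$ independent draws of $Z$ at the same state.

We write $Z_i^m$ for $(Z_i)^m$. Since $I_0(Z)-I_t(Z)=H(Z\mid x_t)-H(Z\mid x_0)$, subadditivity of entropy gives

$$I_0(Z^m)-I_t(Z^m)\le m\,\big(I_0(Z)-I_t(Z)\big). \tag{7}$$

If $S$ is one more draw of $Z$, then $I_0(Z^{m+1})-I_0(Z^m)=H(S\mid Z^m)-H(S\mid x_0)$. These increments are non-increasing in $m$, so

$$H(S\mid Z^m)-H(S\mid x_0)\le\frac{I_0(Z^m)}m. \tag{8}$$

**Lemma 3.3** *Suppose that the chain has a $(k,c)$-route. For every observation $Z$ and all positive integers $m_0=1,m_1,\dots,m_k$,*

$$I_0(Z)\le c\sum_{i=0}^{k-1}m_i\left(I_i(Z)-I_{i+1}(Z)+\frac{I_0(Z_{i+1}^{m_{i+1}})}{m_{i+1}}\right).$$

**Proof.** Let $\gamma=(y_0,\dots,y_k)$ be the route. Let $W_i$ consist of $m_i$ draws of $Z_i$ at $y_i$, all draws being independent given $\gamma$. For disjoint sets of draws $A$ and $B$, put

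$$\rho(A,B)=I(\gamma;A\mid B)=H(A\mid B)-H(A\mid\gamma).$$

This satisfies the triangle inequality. Indeed, for a third disjoint set $F$,

$$\rho(A,F)\le I(\gamma;A,B\mid F)=I(\gamma;A\mid B,F)+\rho(B,F)\le\rho(A,B)+\rho(B,F),$$

where the last step uses $H(A\mid B,F)\le H(A\mid B)$.

Since $y_0$ and $y_k$ are independent, so are $W_0$ and $W_k$. Hence

$$I_0(Z)=\rho(W_0,W_k)\le\sum_{i<k}\rho(W_i,W_{i+1})\le\sum_{i<k}m_i\,\rho(S_i,W_{i+1}),$$

where $S_i$ is a single draw from $W_i$.

Suppose first that $(y_i,y_{i+1})$ has distribution exactly $Q$. Given $y_{i+1}$, the variable $S_i$ is then a draw of $Z_{i+1}$ at $y_{i+1}$, independent of $W_{i+1}$. Write

$$\rho(S_i,W_{i+1})=\big[H(S_i\mid y_{i+1})-H(S_i\mid y_i)\big]+\big[H(S_i\mid W_{i+1})-H(S_i\mid y_{i+1})\big].$$

The first bracket equals $I_i(Z)-I_{i+1}(Z)$. By (8), the second is at most $I_0(Z_{i+1}^{m_{i+1}})/m_{i+1}$.

In general, let $g(\cdot\mid w)$ be the distribution of $S_i$ given $W_{i+1}=w$ in the case just treated. Entropy is at most cross-entropy, so

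$$\rho(S_i,W_{i+1})\le\mathsf E\ \mathrm{KL}\big(\text{law of }S_i\text{ given }y_i\ \big\|\ g(\cdot\mid W_{i+1})\big),$$

with equality when $(y_i,y_{i+1})$ has distribution $Q$. The right side is the expectation of a nonnegative function of $(y_i,y_{i+1})$. Under the route it is therefore at most $c$ times its value under $Q$. □

**Proof of Theorem 3.2.** Define $m_0=1$ and $m_{i+1}=(2kc\,m_i)^q$, and put $A=(2kc)^{2q^{k-1}}$. Then

$$2c\,m_{k-1}\le(2kc)^{1+q+\dots+q^{k-1}}\le A.$$

Suppose that $I_0(Z)>0$ and $I_0(Z)-I_k(Z)\le I_0(Z)/A$. We claim that

$$I_0(Z_i^{m_i})\ge m_i^{1-1/q}\,I_0(Z)\qquad\text{for some }1\le i\le k. \tag{9}$$

In Lemma 3.3, the terms $I_i(Z)-I_{i+1}(Z)$ contribute at most $c\,m_{k-1}(I_0(Z)-I_k(Z))\le I_0(Z)/2$ in total. If (9) fails, each of the $k$ other terms contributes less than $c\,m_i\,m_{i+1}^{-1/q}I_0(Z)=I_0(Z)/(2k)$. This contradicts the lemma and proves the claim.

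Now put

$$\lambda=32L,\qquad R=\lfloor\log_2\lambda\rfloor+1,\qquad\theta=A\lambda^{1/(q-1)}.$$

We show that every observation with $I_0(Z)\ge1/32$ satisfies

$$I_{kR}(Z)\le(1-1/\theta)\,I_0(Z). \tag{10}$$

Suppose not, and write $J=I_0(Z)$. For $0\le j\le R$ we construct an observation $Z^{(j)}$ and a number $n_j$ such that

$$I_0(Z^{(j)})\ge n_j^{1-1/q}J\ge2^jJ,\qquad I_0(Z^{(j)})-I_{k(R-j)}(Z^{(j)})\le\frac{n_jJ}\theta .$$

Start with $Z^{(0)}=Z$ and $n_0=1$, and suppose that step $j<R$ is done. Since $I_0(Z^{(j)})\le L$, we have $n_j^{1-1/q}\le\lambda$, and so $n_j^{1/q}\le\lambda^{1/(q-1)}$. The fraction of its information that $Z^{(j)}$ loses in $k$ steps is therefore at most $n_j^{1/q}/\theta\le1/A$.

Choose $i$ as in (9) for $Z^{(j)}$, and put

$$Z^{(j+1)}=(Z^{(j)})_i^{m_i},\qquad n_{j+1}=m_in_j.$$

The first property persists by (9), because $m_i^{1-1/q}\ge2$. The second persists by (7), because $i+k(R-j-1)\le k(R-j)$.

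At the end, $I_0(Z^{(R)})\ge2^R/32>L$, which is impossible. This proves (10).

Let $Z$ reveal the state itself, and apply (10) to the observations $Z_t$. We find that $I(x_0;x_t)$ decreases by a factor $1-1/\theta$ every $kR$ steps, until it is at most $1/32$. By (3), $\overline T\le kR\lceil\theta\log\lambda\rceil$, which gives (5).

For (6), take $q=1+\lceil(\log L)^{1/k}\rceil$. The last assertion is Lemma 2.2. □

## 4 Random walks on groups

Let $G$ be a finite group and $\mu$ a distribution whose support generates $G$. The walk multiplies on the right by independent elements drawn from $\mu$. Here $L=\max\{3,\log|G|\}$.

The average defining $\overline T$ is the same for a chain and its reverse. So if the automorphisms of a chain are transitive on its states, both chains have $T=\overline T$. Lemma 2.1 then gives $\mathcal H\le4\overline T$.

**Corollary 4.1** *For every integer $k\ge2$ there is a constant $C_k$ such that*

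$$\mathcal H\le\exp\big(C_k(\log L)^{1-1/k}\big)$$

*for each of the following walks:*

*(a) any random walk on a finite group that has a lifting with $\widehat{\mathcal H}\le k/8$;*

*(b) the walk given by a suitable distribution on $S$, where $S\subseteq G$ is any set such that every element of $G$ is a product of at most $k$ elements of $S$;*

*(c) the simple random walk on any vertex- and edge-transitive graph of diameter at most $k$;*

*(d) the walk on a group $G=A_1A_2\cdots A_j$, with $j\le k/2$ subgroups $A_i$, that picks $i$ uniformly and multiplies by a uniform element of $A_i$.*

**Proof.** By (6), it suffices to find a $(k,2k)$-route for the lazy walk. For (a), use Lemma 2.2.

For (b), write a uniform element of $G$ as $s_1\cdots s_k$ with $s_i\in S\cup\{1\}$. Let $\mu(s)$ be proportional to $\sum_i\mathsf P(s_i=s)$ for $s\ne1$, and let $\mu(1)=0$. Then $\mathsf P(s_i=s)\le k\mu(s)$ for $s\ne1$. Take $y_i=y_0s_1\cdots s_i$, with $y_0$ uniform and independent.

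For (c), take a uniformly random shortest path between two independent uniform nodes, and then stay at its end. By symmetry, all directed edges are used equally often in expectation.

For (d), write a uniform element as $a_1\cdots a_j$ with $a_i\in A_i$. Split $a_i$ as $u_i\cdot(u_i^{-1}a_i)$, where $u_i$ is an independent uniform element of $A_i$. Each of the two factors is uniform on $A_i$. Use these $2j$ factors, padded with identities, as in (b). □

The corresponding bound from (1) and (2), for fixed $k$, is $O(L)$.

We can do much better when $\mu$ is *symmetric*, meaning $\mu(g^{-1})=\mu(g)$, and invariant under conjugation. This includes all symmetric walks on abelian groups. For distributions $f$ and $\nu$ on $G$, put

$$D(f)=\log|G|-H(f),\qquad\varphi(f,\nu)=D(f)-D(f*\nu).$$

**Theorem 4.2** *Let $\mu$ be symmetric and invariant under conjugation. Suppose that its walk has a $(k,c)$-route, and let $j=\lceil\log_2k\rceil$. Then for every distribution $f$ and every $0<\beta<1$,*

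$$D(f)\le\frac{L^\beta}{(2^\beta-1)^j}\,\big(c\,\varphi(f,\mu)\big)^{1-\beta}. \tag{11}$$

**Corollary 4.3** *If a symmetric conjugation-invariant walk has a lifting with $\widehat{\mathcal H}\le k/8$, where $k\ge2$ is an integer, then*

$$\mathcal H\le(C\log L)^{2+\log_2k}.$$

*Moreover, $\mathcal H\le k^{C_\epsilon}L^\epsilon$ for every $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$.*

The walk on $S_n$ generated by the $n/2$-cycles has $\mathcal H=\Theta(\log L)$ and a lifting with bounded mixing time [4]. So a power of $\log L$ cannot be avoided.

The proof splits two independent copies of $f$ into their quotient and the conditional distribution given that quotient. This is the polar transform of Arıkan [2]. The same splitting drives the proof of Marton's conjecture by Gowers, Green, Manners and Tao [9]. We use it to double the length of the paths that we can control.

**Proof of Theorem 4.2.** Let $X$ and $Y$ be independent with distributions $f$ and $\nu$, and write $fy$ for the distribution of $Xy$. Then

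$$\varphi(f,\nu)=I(Y;XY)=\min_h\ \mathsf E\,\mathrm{KL}(fY\,\|\,h), \tag{12}$$

with the minimum attained at $h=f*\nu$. In particular, $\nu\le c\mu$ implies $\varphi(f,\nu)\le c\,\varphi(f,\mu)$.

The route gives random elements $Y_i=y_{i-1}^{-1}y_i$, each with distribution at most $c\mu$, whose product is uniform. Append independent draws from $\mu$ until there are $2^j$ of them.

For $0\le i\le j$, divide the sequence into consecutive blocks of length $2^i$. Take the product of a uniformly chosen block, invert it with probability $1/2$, and conjugate it by an independent uniform element. Let $\nu_i$ be the distribution of the result. Each $\nu_i$ is symmetric and invariant under conjugation. Also $\nu_0\le c\mu$, and $\nu_j$ is uniform.

For $i<j$, there is a random pair $(A,B)$ such that $A$ and $B$ both have distribution $\nu_i$, and $AB$ has distribution $\nu_{i+1}$. To obtain it, let $U_1,U_2$ be the products of the two halves of a random block of length $2^{i+1}$. Choose uniformly among

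$$(U_1,U_2),\quad(U_2,U_1),\quad(U_1^{-1},U_2^{-1}),\quad(U_2^{-1},U_1^{-1}),$$

and conjugate both entries by the same independent uniform element.

Now let $X,X'$ be independent with distribution $f$, and let $W=XX'^{-1}$. Write $f^-$ for the distribution of $W$, and $f_w$ for the distribution of $X$ given $W=w$. Since $H(X\mid W)=2H(f)-H(f^-)$,

$$2D(f)=\mathsf E\,D(f_W)+D(f^-). \tag{13}$$

We bound $\varphi$ for both terms on the right.

First let $Y$ have distribution $\nu_i$, independently of $X$ and $X'$. The pairs $(XY,W)$ and $(XY,X'Y)$ determine each other, and $W$ is independent of $Y$. Also $XY$ and $X'Y$ are independent given $Y$. Therefore

$$\mathsf E\,\varphi(f_W,\nu_i)=I(Y;XY,X'Y)\le2\varphi(f,\nu_i). \tag{14}$$

Next let $(A,B)$ be independent of $X$ and $X'$. Put $U=X'^{-1}$, and write $\check f$ for its distribution. Then

$$WAB=(X\cdot UAU^{-1})\,(UB).$$

Condition on $(A,B)$. By the chain rule, taking the second factor first, the relative entropy of this pair of factors with respect to $(f*\nu_i)\otimes(\check f*\nu_i)$ is

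$$\mathrm{KL}(\check fB\,\|\,\check f*\nu_i)+\mathsf E_U\,\mathrm{KL}(f\,UAU^{-1}\,\|\,f*\nu_i).$$

Both $B$ and $UAU^{-1}$ have distribution $\nu_i$. So the average of this expression over $(A,B)$ is $\varphi(\check f,\nu_i)+\varphi(f,\nu_i)$. These two terms are equal, because inversion, symmetry and conjugation invariance give

$$H(\check f*\nu_i)=H(\nu_i*f)=H(f*\nu_i).$$

Multiplying the two factors cannot increase relative entropy. By (12),

$$\varphi(f^-,\nu_{i+1})\le2\varphi(f,\nu_i). \tag{15}$$

Fix $\tau>0$, and let $K_i$ be the least constant such that

$$D(f)\le K_i\big(\varphi(f,\nu_i)+\tau\big)^{1-\beta}\qquad\text{for all }f .$$

It is finite because $D(f)\le L$. Since $\varphi(f,\nu_j)=D(f)$, we have $K_j\le L^\beta$. For $i<j$, combine (13), (14), (15) and Jensen's inequality to get

$$2D(f)\le(K_i+K_{i+1})\big(2\varphi(f,\nu_i)+\tau\big)^{1-\beta}.$$

Hence $K_i\le2^{-\beta}(K_i+K_{i+1})$, that is, $K_i\le K_{i+1}/(2^\beta-1)$. It follows that $K_0\le L^\beta(2^\beta-1)^{-j}$. Let $\tau\to0$ and use $\nu_0\le c\mu$ to obtain (11). □

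**Proof of Corollary 4.3.** By Lemma 2.2, we may apply (11) to the lazy walk with $c=2k$. Put $\lambda=32L$. As long as the current distribution $f$ has $D(f)\ge1/32$, one step decreases $D(f)$ by at least the fraction

$$\frac1{2k}\,\lambda^{-\beta/(1-\beta)}\,(2^\beta-1)^{j/(1-\beta)}.$$

For the walk started at the identity, $D(f)$ at time $t$ equals $I(x_0;x_t)$. So by (3) and Lemma 2.1,

$$\mathcal H\le Ck\,\lambda^{\beta/(1-\beta)}\,(2^\beta-1)^{-j/(1-\beta)}\log\lambda .$$

For the first bound, take $\beta=1/\log\lambda$. Then $\lambda^{\beta/(1-\beta)}\le C$ and $(2^\beta-1)^{-1/(1-\beta)}\le C\log L$. Since $k\le2^j$ and $j+1\le2+\log_2k$, the bound follows. For the second, choose $\beta$ with $\beta/(1-\beta)=\epsilon/2$. □

## 5 Concluding remarks

Theorem 3.1 settles the worst case: the logarithm in (1) is needed, already for the non-backtracking walk on graphs of maximum degree 3. These graphs were built for the purpose. We do not know a natural sampling problem in which lifting achieves the cube root.

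For typical states and for groups, our answer is partial. Theorem 3.2 improves on (1) only when the lifted mixing time is bounded or grows very slowly. Corollary 4.3 gives $\mathcal H\le(\log|G|)^{o(1)}$ whenever $\widehat{\mathcal H}\le(\log|G|)^{o(1)}$, but only for symmetric conjugation-invariant walks, and it does not give the exponent 2. Neither result improves (1) for Cayley graphs of bounded degree, where $\widehat{\mathcal H}=\Omega(\log|G|)$.

The main remaining question is whether every lifting of a random walk on a finite group satisfies

$$\mathcal H\le\widehat{\mathcal H}^{\,2}\,(\log|G|)^{o(1)}$$

up to a constant factor. If so, symmetry would essentially restore the square-root rule. We have not been able to prove this, or to exclude the cube root on Cayley graphs.
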